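# Learning Abduction from Random Examples: Direct Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juba (2016) established a dichotomy for abduction from random examples: $k$-DNF explanations can be found efficiently, whereas an efficient algorithm for conjunctions would PAC-learn DNF. We give short, self-contained proofs of both halves at full strength. The first half is an induction on the number of examples, which also yields the exception-tolerant version with a smaller sample. The original proof of the second half relies on Schapire's boosting theorem. We replace boosting with one extra attribute, which tells the abduction algorithm whether an example is still uncovered. No example is filtered or reweighted, and the analysis consists of summing one inequality over disjoint sets.

## 1 Introduction

*Abduction* is reasoning from an effect back to a condition that would account for it. A gardener who finds the lawn wet may suppose that it rained overnight. A passing water truck would also have wet the lawn, but rain is far more common. Juba (2016) formalized these two considerations using examples drawn from an unknown distribution. A formula $h$ explains a query $c$ if it has

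(i) *Validity:* $\Pr[c\mid h]$ is close to 1, and

(ii) *Plausibility:* $\Pr[h]$ is not too small.

His main result is a dichotomy. An elimination algorithm finds $k$-DNF explanations (his Theorem 2), but any efficient algorithm for conjunctions would PAC-learn DNF (his Theorem 5). He proves the first half by a union bound over all $k$-DNFs, the "Occam" argument of Blumer et al. (1987). A separate argument, with upper and lower Chernoff bounds for individual terms, handles exceptions. For the second half he follows Kearns, Schapire, and Sellie (1994): a case analysis produces a weak learner, and the boosting theorem of Schapire (1990) does the rest.

Related reductions are known for learning with one-sided error. As Durgin and Juba (2019) recount, the connection to DNF was first observed by Bshouty and Burroughs (2005). It is also well known that one-sided hypotheses can be combined by *covering*, that is, by taking their disjunction (see Hatano and Warmuth 2003). A recent instance close to ours is Lemma 53 of Alman et al. (2025), which assembles a DNF from calls to a "weak term learner." The usual way to force progress in a covering argument is to discard the examples already covered. One must then simulate a conditional distribution, detect when the conditioning event has become too rare, and translate each guarantee back to the original distribution.

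An alternative is to keep the examples and change only their labels, as in Kalai and Kanade (2009), Feldman (2010), and Kalai, Kanade, and Mansour (2012). Those reductions call an *agnostic* learner, which accepts arbitrary labels. An abduction algorithm must instead be promised a perfectly valid explanation, and relabeling can break this promise.

### Our Results

We observe that one extra attribute restores the promise. Let $y$ indicate that an example is not yet covered. If $T$ is a term of the target DNF $\varphi$, then $T\wedge y$ is still a conjunction, and it perfectly explains the query $\varphi\wedge y$. So we can cover $\varphi$ while computing every probability under the original distribution. This is our main simplification (Section 4). It eliminates both the boosting theorem and the conditional distributions of the usual covering argument. The only concentration bound needed is Chebyshev's inequality.

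For $k$-DNFs the existing proof is already short, and the gain is more modest. We use the idea of Valiant (1984) that each counterexample uses up a term, and fold the accompanying tail bound into an induction (Section 2). This one induction serves for both the exact and the exception-tolerant theorems. For the latter, it also removes the dependence of the sample size on the number of attributes (Section 3).

## 2 Finding k-DNF Explanations

We identify a formula with the event that it is true.

**Definition 1 (Abduction (Juba 2016))** *An instance of the* abduction task *for a class $\mathcal H$ consists of a distribution $D$ on $\{0,1\}^n$, a query $c$, an alphabet $A$ of attributes, and a number $\mu>0$. It is promised that some $h^*\in\mathcal H$ over $A$ has $\Pr[c\mid h^*]=1$ and $\Pr[h^*]\ge\mu$. An algorithm receives $c$, $A$, $\mu$, parameters $\epsilon,\delta\in(0,1)$, and independent examples from $D$. It* solves *the task if it runs in time polynomial in $n,1/\mu,1/\epsilon,1/\delta$ and, with probability at least $1-\delta$, returns an $h$ over $A$ such that*

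1. $\Pr[c\mid h]\ge 1-\epsilon$, *and*
2. $\Pr[h]\ge\kappa\,((1-\epsilon)\mu/n)^d$,

*where $\kappa>0$ and $d\in\mathbb N$ depend only on the algorithm. A* proper *algorithm returns a member of $\mathcal H$, while an* improper *one may return any circuit.*

### Remarks on the Model

Queries are assumed to be efficiently evaluable, and $k$ is a constant. We may also assume that an algorithm returns a well-formed hypothesis on time even when the promise fails: stop it at its time bound, and replace a missing or malformed answer by the constant false.

### Elimination by Counting Lives

Let $N\le(2n+1)^k$ be the number of terms with at most $k$ literals over $A$. Algorithm 1 gives each of them $r$ "lives." With $r=1$ it is exactly the elimination algorithm analyzed by Juba.

> **Algorithm 1: Elimination with $r$ lives**
>
> 1. Let $h$ be the disjunction of all $N$ terms, and give each term $r$ lives.
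> 2. For each of the $m$ examples in turn: if $c$ is false on it, take one life from every term of $h$ that is true on it, and delete the terms with no lives left.
> 3. Return $h$.

**Theorem 2 (Juba 2016, Theorem 2)** *With $r=1$, Algorithm 1 solves the abduction task for $k$-DNFs from*
$$m=\Big\lceil \frac{2}{\mu\epsilon}\Big(N+\ln\frac1\delta\Big)\Big\rceil=O\Big(\frac1{\mu\epsilon}\Big(n^k+\log\frac1\delta\Big)\Big)$$
*examples, and its output has $\Pr[h]\ge\mu$.*

We use the following bound, which holds without any promise.

**Lemma 3** *For $0<p\le1$, the probability that Algorithm 1 returns an $h$ with $\Pr[h\wedge\neg c]>p$ is at most $2^{rN}e^{-pm/2}$.*

**Proof:** We show by induction on $m$ that, from any state with at most $L$ lives in total and $m$ examples to go, this probability is at most $2^L(1-p/2)^m$. The case $m=0$ is trivial. If the current $h$ has $\Pr[h\wedge\neg c]\le p$, the probability is zero, since $h$ only shrinks. Otherwise the next example costs at least one life with probability at least $p$, and losing a life halves the inductive bound. The probability is therefore at most
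$$\Big(\frac p2+1-p\Big)\,2^L(1-p/2)^{m-1}=2^L(1-p/2)^m.\qquad\blacksquare$$

**Proof of Theorem 2:** Since $\Pr[h^*\wedge\neg c]=0$, almost surely no term of $h^*$ is deleted, so $\Pr[h]\ge\mu$. By Lemma 3, $\Pr[h\wedge\neg c]\le\mu\epsilon$ except with probability $2^Ne^{-\mu\epsilon m/2}\le\delta$. Dividing gives $\Pr[\neg c\mid h]\le\epsilon$. The algorithm makes $O(mN)$ evaluations of terms and of the query. ■

## 3 Tolerating Exceptions

Rain should remain an explanation for a wet lawn even if the lawn is occasionally under a tarpaulin. To allow for this, Juba deletes a term only when it has more than $8\mu\epsilon m$ counterexamples. This is Algorithm 1 with $r=\lfloor8\mu\epsilon m\rfloor+1$.

**Theorem 4 (cf. Juba 2016, Theorem 3)** *Suppose a $k$-DNF $h^*$ over $A$ has $\mu/4\le\Pr[h^*]\le4\mu$ and $\Pr[c\mid h^*]\ge1-\epsilon$. Let $m\ge\frac1{\mu\epsilon}\ln\frac3\delta$, and take $r$ as above. Then with probability at least $1-\delta$, the output satisfies $\Pr[h]\ge\Pr[h^*]$ and $\Pr[c\mid h]\ge1-64N\epsilon$.*

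The original analysis reaches the same conclusion from a sample of order $\frac1{\mu\epsilon}\log\frac{n^k}\delta$. (Zhang, Mathew, and Juba (2017) reduce the error factor $N$ using a different algorithm.)

**Proof of Theorem 4:** Put $a=\mu\epsilon m>1$, so that $r\le9a$. Let $X$ count the examples satisfying $h^*\wedge\neg c$, an event of probability at most $4\mu\epsilon$. Then $\mathbb E[2^X]\le(1+4\mu\epsilon)^m\le e^{4a}$. By Markov's inequality, $X\le8a$ except with probability $(e^4/2^8)^a\le e^{-a}$. When $X\le 8a$, every term of $h^*$ survives, so $\Pr[h]\ge\Pr[h^*]\ge\mu/4$.

By Lemma 3, $\Pr[h\wedge\neg c]\le16N\mu\epsilon$ except with probability $(2^9/e^8)^{aN}\le e^{-a}$. (This is trivial if $16N\mu\epsilon>1$.) Since $2e^{-a}\le\delta$, dividing the two bounds finishes the proof. ■

## 4 Abducing Conjunctions Suffices to Learn DNF

We turn to the other half of the dichotomy.

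**Theorem 5 (Juba 2016, Theorem 5)** *Any algorithm, proper or improper, that solves the abduction task for conjunctions yields a polynomial-time PAC-learning algorithm for DNF.*

The learning task is the standard one.

**Definition 6 (PAC-learning DNF (Valiant 1984))** *The learner receives $s$, parameters $\epsilon,\delta\in(0,1)$, and independent examples $(x,\varphi(x))$. Here $x$ is drawn from an arbitrary distribution on $\{0,1\}^n$, and $\varphi$ is an unknown DNF with at most $s$ terms. In time polynomial in $n,s,1/\epsilon,1/\delta$, the learner must return a circuit $h$ that has error $\Pr[h\ne\varphi]\le\epsilon$ with probability at least $1-\delta$.*

Let $\kappa$ and $d$ be the constants of the abduction algorithm, and put
$$\theta=\frac\epsilon4,\qquad\mu=\frac\theta s,\qquad\gamma=\frac\kappa2\Big(\frac{\mu}{2(n+2)}\Big)^d,\qquad R=\lceil1/\gamma\rceil.$$
Our learner repeatedly asks for an explanation of the positive examples that it has missed.

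> **Algorithm 2: Explaining what is left**
>
> 1. Let $h_0$ be the constant false.
> 2. For $t=1,\dots,R$:
>    - Extend fresh examples $(x,b)$, where $b=\varphi(x)$, by the attribute $y=\neg h_{t-1}(x)$.
>    - Abduce an explanation $g_t(x,y)$ of the query $c=b\wedge y$ over the alphabet $\{x_1,\dots,x_n,y\}$, with plausibility parameter $\mu$, error $\theta$, and failure probability $\delta/(2R)$.
>    - Set $h_t(x)=h_{t-1}(x)\vee g_t(x,1)$.
> 3. Return whichever of $h_0,\dots,h_R$ errs least on $M=\lceil(R+1)/(\theta^2\delta)\rceil$ fresh examples.

**Proof of Theorem 5:** The running time is polynomial, since $R$ and $M$ are polynomial and each $h_t$ is a disjunction of at most $R$ circuits of polynomial size.

Call round $t$ *active* if $\Pr[\varphi\wedge\neg h_{t-1}]>\theta$. As the hypotheses only grow, the active rounds are $1,\dots,\tau$ for some $0\le\tau\le R$. In an active round, one of the at most $s$ terms $T$ of $\varphi$ has $\Pr[T\wedge y]\ge\theta/s=\mu$. The conjunction $T\wedge y$ entails $c$, so the promise holds. Each call uses fresh examples, so with probability at least $1-\delta/2$ the calls in all active rounds succeed. Suppose that they do.

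Let $S_t=h_t\wedge\neg h_{t-1}$ be the region added in round $t$. This is exactly the event $g_t\wedge y$. Hence, for $t\le\tau$,
$$\Pr[S_t\wedge\varphi]=\Pr[g_t\wedge c]\ge(1-\theta)\Pr[g_t]\ge\max\{(1-\theta)\Pr[S_t],\ \gamma\}.\tag{1}$$
The regions $S_1,\dots,S_\tau$ partition $h_\tau$, so summing gives
$$\Pr[h_\tau\wedge\varphi]\ge\max\{(1-\theta)\Pr[h_\tau],\ \tau\gamma\}.$$
Thus $\Pr[h_\tau\wedge\neg\varphi]\le\theta$. We also have $\Pr[\varphi\wedge\neg h_\tau]\le\theta$. If $\tau<R$, this is because round $\tau+1$ is inactive. If $\tau=R$, it is because $\Pr[h_\tau\wedge\varphi]\ge R\gamma\ge1$. So $h_\tau$ has error at most $2\theta$.

By Chebyshev's inequality, all $R+1$ empirical error rates in step 3 are within $\theta$ of the true ones, except with probability $(R+1)/(4M\theta^2)\le\delta/2$. The returned hypothesis then has error at most $4\theta=\epsilon$. ■

This completes the dichotomy. Juba's reduction has one further feature, which his theorem does not state: it calls the abduction algorithm only with the fixed error $1/4$. Our proof can be given the same feature, and even error $1/2$ suffices. Following the idea of Kalai, Kanade, and Mansour (2012), we make false positives expensive by randomly suppressing positive labels.

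For each example, toss an independent coin $z$ with $\Pr[z]=\theta$, and use
$$y=\neg b\vee(\neg h_{t-1}(x)\wedge z).$$
Take $\mu=\theta^2/s$, define $\gamma$ and $R$ from $\mu$ as before, and make the calls with error $1/2$. In an active round, some $T\wedge y$ again entails $c=b\wedge y$ and has probability at least $\mu$. The query is now the event $\varphi\wedge\neg h_{t-1}\wedge z$, and $y=1$ on every negative example. So a successful call gives
$$\theta\Pr[S_t\wedge\varphi]=\Pr[g_t\wedge c]\ge\Pr[g_t\wedge\neg c]\ge\Pr[S_t\wedge\neg\varphi],$$
together with $\Pr[g_t\wedge c]\ge\frac12\Pr[g_t]\ge\gamma$. These imply $\Pr[S_t\wedge\varphi]\ge\max\{(1-\theta)\Pr[S_t],\gamma\}$, which is all that we used from (1).

## 5 An Application to Proper Abduction

Because Algorithm 2 returns a plain disjunction, it also transfers hardness results that depend on the form of the hypothesis. We use the following one.

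**Theorem 7 (Alekhnovich et al. 2008)** *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm PAC-learns DNF using disjunctions of linear threshold functions as its hypotheses.*

**Corollary 8** *Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm that outputs linear threshold functions solves the abduction task for conjunctions. In particular, no proper algorithm does.*

**Proof:** If $g_t(x,y)$ is a linear threshold function, then so is $g_t(x,1)$. Algorithm 2 would therefore be a learner of the kind excluded by Theorem 7. Every conjunction is a linear threshold function, which gives the second statement. ■

Worst-case hardness results of this flavor for one-sided learning go back to Pitt and Valiant (1988) and Bshouty and Burroughs (2005). Here a single reduction treats both proper and improper abduction.
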